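\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\reals}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Plug-and-Play ADMM Provably Converges by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play (PnP) methods reconstruct images by running a splitting algorithm with a denoiser in place of one proximal step. Ryu, Liu, Wang, Chen, Wang, and Yin proved that the Douglas--Rachford operator behind PnP-ADMM is a contraction, with an explicit factor, when the data term is strongly convex, the residual of the denoiser is contractive, and the stepsize is large enough. Their proof rests on the composition theory of averaged and negatively averaged operators. In this paper, we obtain the same factor and the same stepsize range in a few lines, using the triangle inequality and a quadratic in one real variable. We then show that a small change to the argument gives the best possible factor.
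\end{abstract}

\section{Introduction}
A standard way to recover an image $x\in\reals^d$ from measurements is to solve
\[
\underset{x\in\reals^d}{\mbox{minimize}}\quad f(x)+\gamma g(x),
\]
where $f$ penalizes disagreement with the data and $g$ is a regularizer. ADMM accesses the two functions only through proximal operators such as
\[
\Prox_{\alpha f}(z)=\argmin_{x\in\reals^d}\left\{\alpha f(x)+(1/2)\|x-z\|^2\right\}.
\]
Plug-and-play ADMM \cite{venkat} keeps the step for $f$ and runs a denoiser $H_\sigma$ where the step for $g$ would be. There is then, in general, no objective function, and convergence becomes a question about a fixed-point iteration.

Ryu et al.\ \cite{ryu2019} answered this question for $\mu$-strongly convex $f$ and $\varepsilon$-Lipschitz $H_\sigma-I$. Their main theorem says that the operator $T$ governing the iteration has Lipschitz constant at most
\begin{equation}
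\frac{1+\varepsilon+\varepsilon\alpha\mu+2\varepsilon^2\alpha\mu}{1+\alpha\mu+2\varepsilon\alpha\mu}
=\varepsilon+\frac1c,
\qquad\text{where } c=1+\alpha\mu+2\varepsilon\alpha\mu.
\label{eq:factor}
\end{equation}
The left side is the form in which they state it. The right side suggests that $T$ should be estimated as a sum of two terms.

\paragraph{Contribution of this paper.}
We give a direct proof of this theorem at full strength. The operator $T$ is the proximal step plus the residual of the denoiser applied after a reflection. If the proximal step multiplies the distance between two points by $t$, then strong convexity forces the reflection to multiply it by at most $1-2\alpha\mu t^2$. So $T$ multiplies it by at most
\[
t+\varepsilon(1-2\alpha\mu t^2)\;\le\;\varepsilon+2t-ct^2\;\le\;\varepsilon+\frac1c.
\]
The complete proof, in Section~\ref{ss:analysis}, is little longer than this outline. Its only inputs from convex analysis are the optimality condition of the proximal step and the strong monotonicity of the gradient or subgradient of $f$. As a by-product, we determine the exact worst-case Lipschitz constant of $T$.

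\subsection{Prior work}
\paragraph{Plug-and-play: The original proof.}
The proof of \eqref{eq:factor} in \cite{ryu2019} uses five lemmas, three of them quoted from the literature. It rescales $2H_\sigma-I$ into an averaged operator, invokes Giselsson's result that $2\Prox_{\alpha f}-I$ is negatively averaged \cite{giselsson}, and changes signs twice in order to apply the composition rule for averaged operators \cite{ogura,combettes}. It ends by optimizing a parameter in Young's inequality.

\paragraph{Plug-and-play: Later uses.}
The surveys \cite{mukherjee,tan} quote the theorem with its original stepsize condition. Tang and Davies \cite{tang} adopt its assumptions for a stochastic PnP-ADMM. Shrestha and Fu \cite{shrestha} extend it, with the same factor \eqref{eq:factor}, to residuals that are Lipschitz up to an additive error.

\paragraph{Compositions of operators.}
Giselsson and Moursi \cite[Theorem~4.2]{gm} proved a composition rule that allows scalings of either sign. Their rule absorbs the sign changes of \cite{ryu2019}, and the triangle inequality can replace the final optimization. This is the shortest route to \eqref{eq:factor} that we know from existing results. It still requires translating both hypotheses into averagedness, and it leaves the main estimate inside the composition rule. The scaled relative graph \cite{srg,huang} treats such compositions by plane geometry, once the correspondence between operators and planar sets has been set up. We use neither a composition rule nor this correspondence.

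\paragraph{Direct estimates for Douglas--Rachford splitting.}
Our ingredients are known. Inequality \eqref{eq:basic} below is the cocoercivity of the resolvent of a strongly monotone operator \cite[Proposition~23.13]{bc}, and estimates like \eqref{eq:reflect} go back to the linear convergence proof of Lions and Mercier \cite{lions}. We derive each in one line. The closest argument we know is that of Moursi and Vandenberghe \cite[Proposition~4.2]{mv}. Under different hypotheses, they also split a multiple of the identity off the outer operator and apply the triangle inequality, and then bound the two resulting terms separately. We keep the two terms coupled through $t$, which is what produces \eqref{eq:factor}. Tight factors for monotone Douglas--Rachford splitting are found in \cite{giselsson,ospep}.

\section{PNP-FBS/ADMM as fixed-point iterations}
Throughout, $\alpha>0$, the function $f:\reals^d\to\reals\cup\{\infty\}$ is closed, proper, and $\mu$-strongly convex with $\mu>0$, and
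\[
P=\Prox_{\alpha f},\qquad m=\alpha\mu.
\]
For differentiable $f$, plug-and-play forward-backward splitting is the iteration
\begin{equation}
x^{k+1}=H_\sigma(I-\alpha\nabla f)(x^k).\tag{PNP-FBS}
\end{equation}
Plug-and-play ADMM starts from any $y^0,u^0\in\reals^d$ and repeats
\begin{align}
x^{k+1}&=H_\sigma(y^k-u^k)\nonumber\\
y^{k+1}&=P(x^{k+1}+u^k)\tag{PNP-ADMM}\\
u^{k+1}&=u^k+x^{k+1}-y^{k+1}.\nonumber
\end{align}
Its fixed points are the pairs $(x^\star,u^\star)$ with $x^\star=H_\sigma(x^\star-u^\star)=P(x^\star+u^\star)$. A standard change of variables, recalled in Section~\ref{ss:equiv}, turns PNP-ADMM into plug-and-play Douglas--Rachford splitting:
\begin{equation}
z^{k+1}=T(z^k),\qquad T=\tfrac12I+\tfrac12(2H_\sigma-I)(2P-I).\tag{PNP-DRS}
\end{equation}
Substituting $2H_\sigma-I=I+2(H_\sigma-I)$ gives the form we work with:
\begin{equation}
T=P+(H_\sigma-I)(2P-I).
\label{eq:split}
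\end{equation}

\section{Contraction via the residual}
The only hypothesis on the denoiser $H_\sigma:\reals^d\to\reals^d$ is that of \cite{ryu2019}: for some $\varepsilon\ge0$,
\begin{equation}
\|(H_\sigma-I)(x)-(H_\sigma-I)(y)\|\le\varepsilon\|x-y\|
\qquad\text{for all }x,y\in\reals^d.
\tag{A}\label{A}
\end{equation}
The next three statements are due to Ryu et al., and we keep their numbering. Theorem~\ref{thm:drs} is the main result and the one whose proof we simplify. Theorem~\ref{thm:fbs} already has a short proof. We include it, with no claim of novelty, so that all of their convergence results are proved here.

\begin{theorem}[PNP-FBS]
\label{thm:fbs}
Let \eqref{A} hold, and let $f$ be differentiable with $L$-Lipschitz gradient. Then $H_\sigma(I-\alpha\nabla f)$ is Lipschitz with constant $(1+\varepsilon)\max\{|1-\alpha\mu|,|1-\alpha L|\}$. This constant is below $1$ on the interval
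\[
\frac{\varepsilon}{(1+\varepsilon)\mu}<\alpha<\frac{2+\varepsilon}{(1+\varepsilon)L},
\]
which is nonempty when $\varepsilon(L-\mu)<2\mu$.
\end{theorem}

\begin{theorem}[PNP-DRS]
\label{thm:drs}
Let \eqref{A} hold. Then, for all $x,y\in\reals^d$,
\[
\|T(x)-T(y)\|\le
\frac{1+\varepsilon+\varepsilon\alpha\mu+2\varepsilon^2\alpha\mu}{1+\alpha\mu+2\varepsilon\alpha\mu}\,\|x-y\|.
\]
This constant is below $1$ whenever
\begin{equation}
\varepsilon<1\qquad\text{and}\qquad
\alpha>\frac{\varepsilon}{(1+\varepsilon-2\varepsilon^2)\mu}.
\label{eq:step}
\end{equation}
\end{theorem}

\begin{corollary}[PNP-ADMM]
\label{cor:admm}
Under \eqref{A} and \eqref{eq:step}, PNP-ADMM converges geometrically to a fixed point from every initialization.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:drs} and Banach's fixed-point theorem, PNP-DRS converges geometrically to the fixed point of $T$. Section~\ref{ss:equiv} transfers this to the variables of PNP-ADMM.
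\end{proof}

Ryu et al.\ state Theorem~\ref{thm:drs} for differentiable $f$ and remark that subgradients remove the restriction. Our proof covers both cases at once.

Bounding the two terms of \eqref{eq:split} separately gives only $\varepsilon+1/(1+m)$, since $P$ is $1/(1+m)$-Lipschitz and $2P-I$ is nonexpansive. However, these two bounds cannot be attained at the same pair of distinct points: the more distance $P$ preserves, the more $2P-I$ is guaranteed to lose. This trade-off accounts for the extra term $2\varepsilon m$ in the denominator $c$.

\section{Exact contraction factor: keeping the square root}
The proof of Theorem~\ref{thm:drs} replaces $\sqrt{1-4mt^2}$ by $1-2mt^2$ in order to reach a quadratic. If we keep the square root, nothing is lost.

\begin{theorem}[Exact factor of PNP-DRS]
\label{thm:exact}
Let \eqref{A} hold. Then $T$ is Lipschitz with constant
\[
\delta^\star=
\begin{cases}
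\sqrt{\varepsilon^2+\dfrac1{4m}}&\text{if }|1-m|\le4\varepsilon m,\\[3mm]
\dfrac{1+\varepsilon|1-m|}{1+m}&\text{otherwise.}
\end{cases}
\]
For $d\ge2$ and any given $\alpha,\mu,\varepsilon$, no smaller constant is valid for all admissible $f$ and $H_\sigma$, even if $f$ is required to be differentiable.
\end{theorem}

For example, when $\varepsilon=1/2$, condition \eqref{eq:step} requires $\alpha\mu>1/2$, whereas $\delta^\star<1$ as soon as $\alpha\mu>1/3$. Optimality here refers to the Lipschitz constant of one step; we do not claim that the iteration can diverge whenever $\delta^\star\ge1$. Theorem~\ref{thm:exact} is not used in the proof of Theorem~\ref{thm:drs}.

\section{Conclusion}
Assumption~\eqref{A} is a statement about the residual $H_\sigma-I$. Once the PNP-DRS operator is written in terms of that residual, its contraction factor is controlled by a function of one real variable. Bounding this function by a quadratic proves the theorem of Ryu et al., and maximizing it gives the optimal factor.

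\section{Preliminaries}
\label{s:prelim}
We recall two textbook facts. Here $\partial f$ is the subdifferential, which is $\{\nabla f\}$ when $f$ is differentiable.

First, $\mu$-strong convexity means that $f-(\mu/2)\|\cdot\|^2$ is convex, so $f(b)\ge f(a)+\langle v,b-a\rangle+(\mu/2)\|b-a\|^2$ for $v\in\partial f(a)$. Adding the same inequality with $a$ and $b$ exchanged gives strong monotonicity:
\[
\langle v-w,a-b\rangle\ge\mu\|a-b\|^2
\qquad\text{for }v\in\partial f(a),\ w\in\partial f(b).
\]
Second, the minimizer defining $P(x)$ exists and is unique, and its optimality condition is
\[
x-P(x)\in\alpha\,\partial f(P(x)).
\]

\section{Proofs of main results}
\subsection{From PNP-ADMM to PNP-DRS}
\label{ss:equiv}
Given the iterates of PNP-ADMM, put $z^k=x^{k+1}+u^k$. Then $y^{k+1}=P(z^k)$ and $u^{k+1}=z^k-P(z^k)$, so by \eqref{eq:split},
\[
z^{k+1}=H_\sigma\bigl(2P(z^k)-z^k\bigr)+z^k-P(z^k)=T(z^k).
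\]
Suppose that $z^k\to z^\star=T(z^\star)$ geometrically, and put $x^\star=P(z^\star)$ and $u^\star=z^\star-x^\star$. The map $P$ is Lipschitz by \eqref{eq:basic} below. Hence $y^k\to x^\star$, $u^k\to u^\star$, and $x^{k+1}=z^k-u^k\to x^\star$, all geometrically. The limit is a fixed point, since $x^\star=P(x^\star+u^\star)$ by definition and $T(z^\star)=z^\star$ reads $H_\sigma(x^\star-u^\star)=x^\star$.

\subsection{Convergence analysis}
\label{ss:analysis}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:fbs}}]
Let $\kappa=\max\{|1-\alpha\mu|,|1-\alpha L|\}$. If $f$ is $C^2$, the Jacobian $I-\alpha\nabla^2f$ is symmetric with eigenvalues in $[1-\alpha L,1-\alpha\mu]$, so $I-\alpha\nabla f$ is $\kappa$-Lipschitz. The same bound follows for general $f$ by mollification, since mollifying preserves $\mu$ and $L$ and the mollified gradients converge pointwise to $\nabla f$. By \eqref{A}, $H_\sigma=I+(H_\sigma-I)$ is $(1+\varepsilon)$-Lipschitz, which proves the first claim.

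We have $(1+\varepsilon)\kappa<1$ exactly when $\alpha\mu$ and $\alpha L$ both lie strictly between $\varepsilon/(1+\varepsilon)$ and $(2+\varepsilon)/(1+\varepsilon)$. As $\mu\le L$, this is the stated interval. It is nonempty when $\varepsilon L<(2+\varepsilon)\mu$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:drs}}]
For $x\ne y$, put
\[
e=\frac{x-y}{\|x-y\|},\qquad p=\frac{P(x)-P(y)}{\|x-y\|},\qquad t=\|p\|.
\]
Since $x-P(x)\in\alpha\,\partial f(P(x))$, and likewise for $y$, strong monotonicity gives $\langle e-p,p\rangle\ge mt^2$. Together with Cauchy--Schwarz, this says
\begin{equation}
(1+m)t^2\le\langle e,p\rangle\le t.
\label{eq:basic}
\end{equation}
Expanding the norm and using $\sqrt s\le(1+s)/2$, we get
\begin{equation}
\|2p-e\|=\sqrt{1+4t^2-4\langle e,p\rangle}\le\sqrt{1-4mt^2}\le1-2mt^2.
\label{eq:reflect}
\end{equation}
Therefore, with $c=1+m+2\varepsilon m$,
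\begin{align*}
\frac{\|T(x)-T(y)\|}{\|x-y\|}
&\le t+\varepsilon\|2p-e\| &&\text{by \eqref{eq:split} and \eqref{A}}\\
&\le t+\varepsilon-2\varepsilon mt^2 &&\text{by \eqref{eq:reflect}}\\
&\le \varepsilon+2t-ct^2 &&\text{adding $t-(1+m)t^2\ge0$, from \eqref{eq:basic}}\\
&\le \varepsilon+1/c &&\text{since $(1-ct)^2\ge0$.}
\end{align*}
By \eqref{eq:factor}, this is the stated constant. It is below $1$ exactly when $(1-\varepsilon)c-1=(1+\varepsilon-2\varepsilon^2)m-\varepsilon$ is positive, which holds under \eqref{eq:step}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:exact}}]
Keep the notation above. By \eqref{eq:basic}, $t\le1/(1+m)$. Omitting the last step of \eqref{eq:reflect} gives
\[
\frac{\|T(x)-T(y)\|}{\|x-y\|}\le\varphi(t):=t+\varepsilon\sqrt{1-4mt^2}.
\]
The function $\varphi$ is concave on $[0,1/(2\sqrt m)]$, an interval that contains $[0,1/(1+m)]$. Cauchy--Schwarz, applied to the unit vector $(2\sqrt m\,t,\sqrt{1-4mt^2})$, gives
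\[
\varphi(t)\le r:=\sqrt{\varepsilon^2+1/(4m)},
\]
with equality at $t_0=1/(4mr)$. The condition $t_0\le1/(1+m)$ is equivalent to $(1+m)^2\le16\varepsilon^2m^2+4m$, that is, to $|1-m|\le4\varepsilon m$. If it fails, concavity makes $\varphi$ nondecreasing on $[0,1/(1+m)]$, and its value at the right endpoint is $(1+\varepsilon|1-m|)/(1+m)$. In both cases, the maximum of $\varphi$ on $[0,1/(1+m)]$ is $\delta^\star$.

For optimality, let $f(x)=(\mu/2)\|x\|^2$ on the first coordinate axis and $f(x)=\infty$ elsewhere. (A subdifferential of this kind is also used in \cite[Example~5.3]{mv}.) Then $P(x)=(x_1/(1+m),0,\dots,0)$. Let $t$ maximize $\varphi$ on $[0,1/(1+m)]$. Since $d\ge2$, there is a unit vector $e$ with first coordinate $(1+m)t$, and $p=P(e)=(t,0,\dots,0)$ satisfies $\|2p-e\|=\sqrt{1-4mt^2}$. Choose an orthogonal matrix $Q$ that maps $2p-e$ to $(\|2p-e\|,0,\dots,0)$, and let $H_\sigma=I+\varepsilon Q$. Then \eqref{A} holds, and
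\[
\|T(e)-T(0)\|=\|p+\varepsilon Q(2p-e)\|=\varphi(t)=\delta^\star.
\]
Finally, the functions $f_L(x)=(\mu/2)x_1^2+(L/2)\sum_{i\ge2}x_i^2$ with $L\ge\mu$ are differentiable and $\mu$-strongly convex, and $\Prox_{\alpha f_L}(e)\to p$ as $L\to\infty$. With the same $H_\sigma$ and $e$, the corresponding values of $\|T(e)-T(0)\|$ tend to $\delta^\star$.
\end{proof}

\end{document}
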